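\documentclass[fleqn,12pt]{article}

\usepackage{mathptmx}
\usepackage{mathrsfs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\WW}{\mathscr{W}}
\newcommand{\ZZ}{\mathscr{Z}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{sloppypar}

\begin{flushleft}
\LARGE{Portfolio weights versus amounts in defined contribution pension management with jump diffusions}
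\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent \textbf{Abstract}

\noindent The stock holding of a defined contribution (DC) pension fund can be specified as a weight or as an amount of money. We determine when the two descriptions lead to the same optimization problem. The excess return is a square integrable L\'evy process with a nonzero Brownian part, contributions are strictly positive, and amounts are square integrable. Let $s_n$ be the variance rate of the jumps of size between $2^{-n-1}$ and $2^{-n}$. If $\sum_n\sup_{k\ge n}s_k=\infty$, then bounded weights approximate every amount strategy. If the sum is finite, they approximate exactly those strategies whose wealth has no left local time at zero. We apply this to the constant coefficient version of the quadratic loss model of Zhang and Tian, with nondegenerate inflation and salary noise and a square integrable salary. The least loss over weights strictly exceeds the least loss over amounts if and only if the sum is finite and two explicit constants do not both vanish. The sum is finite for Poisson jumps, so the closed form solution of that model is in general neither attained nor approached by admissible weights.

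\noindent \textbf{Keywords}

\noindent DC pension plan, Portfolio weight, L\'evy measure, Local time, Quadratic loss, Lavrentiev gap

\section{Introduction}

Quadratic criteria are popular in the management of defined contribution (DC) pension plans because they give explicit strategies, see Menoncin and Vigna \cite{Menoncin} and Zhang and Guo \cite{ZhangGuo}. Zhang and Tian \cite{ZT} consider a plan in which the stock, the price index, the salary and the variance of the salary all jump. Their control is the weight $\pi$ of the fund held in the stock. They require $\pi$ to be square integrable, and they derive a formula for it from the Hamilton-Jacobi-Bellman (HJB) equation.

That formula has the wealth $X$ in its denominator. The singularity looks harmless, since the amount $\pi X$ is regular and the HJB equations for weights and for amounts agree whenever $X\neq0$. One might therefore expect that truncating the weight near zero wealth costs arbitrarily little. This paper asks whether that is true. More generally, which amount strategies can be approximated by weights, and how does the answer depend on the jumps of the stock?

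For continuous prices the obstruction is well known: weights keep the wealth positive, and amounts need not. Bielecki et al.\ \cite{BJPZ} discuss this distinction and solve the mean-variance problem with bankruptcy prohibition, see also Korn and Trautmann \cite{Korn}. Wang and Forsyth \cite{WangForsyth} compute optimal strategies for an account with contributions, with and without bankruptcy. Dang and Forsyth \cite{DangForsyth} treat constrained jump diffusion problems numerically.

With jumps the positivity argument is lost, because a large weight lets a single jump change the sign of the wealth. Stochastic exponentials that change sign are familiar in quadratic hedging, see \v{C}ern\'y and Kallsen \cite{CernyKallsen} and Czichowsky and Schweizer \cite{CS}. The latter paper also proves closedness of sets of constrained gains, for constraints that do not depend on the wealth. Larsson and Ruf \cite{LarssonRuf} describe when a given process is exactly a stochastic exponential. We have not found the approximation question in this literature.

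Our main result answers it for every square integrable L\'evy return with a Brownian part and strictly positive contributions. There are two cases, separated by a series test on the small jumps. In the first case, the closure of the weight strategies consists of the strategies whose wealth has no left local time at zero. This case contains every jump measure of Blumenthal-Getoor index below two, so infinite activity and even infinite variation do not remove the obstruction. In the second case, which occurs for certain lacunary jump measures, bounded weights are dense. For the model of \cite{ZT}, under the assumptions of Section 2, we deduce a necessary and sufficient condition for the two optimal losses to differ. We also compute the limit of the difference for a small fund.

The paper is organized as follows. Section 2 sets out the market and the plan. Section 3 solves the problem for amounts and states the two theorems on weights. Section 4 concludes, and the proofs are in the Appendix.

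\section{Model assumptions and notations}

Fix a retirement time $T>0$. A probability space $(\Omega,\mathscr F,\PP)$ carries Brownian motions $W_r,W_S,W_V,W_1,W_2$, Poisson processes $N_L,N_V,N_c,N_\Pi$, and a Poisson random measure with intensity $dt\,\nu(dz)$, whose compensated version is $\widetilde N$. All of these are independent, and $\{\mathscr F_t\}$ is their augmented filtration. For $\rho_{\Pi r},\rho_{LV}\in(-1,1)$ put
\[
W_\Pi=\rho_{\Pi r}W_r+\sqrt{1-\rho_{\Pi r}^2}\,W_1,\qquad W_L=\rho_{LV}W_V+\sqrt{1-\rho_{LV}^2}\,W_2 .
\]
The model is that of \cite{ZT}, with constant coefficients and a general jump measure for the stock.

\subsection{The financial market}

The cash account $S_0$, the stock $S$ and the price index $\Pi$ start from $1$ and satisfy
\begin{align}
\frac{dS_0(t)}{S_0(t)}&=r_0\,dt+\zeta\,dW_r(t),\\
\frac{dS(t)}{S(t-)}&=\mu\,dt+\sigma_S\,dW_S(t)+\int z\,\widetilde N(dt,dz),\\
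\frac{d\Pi(t)}{\Pi(t-)}&=\mu_\Pi\,dt+\sigma_\Pi\,dW_\Pi(t)+\eta_\Pi\,dN_\Pi(t).
\end{align}
We assume that $\sigma_S>0$, $\sigma_\Pi>0$ and $\eta_\Pi>-1$, and that $\nu$ is a measure on $(-1,\infty)\setminus\{0\}$ with $\int z^2\nu(dz)<\infty$. In \cite{ZT}, $\nu$ is a single atom of mass $\lambda_S$ at $\eta_S$, $\mu=\mu_S+\lambda_S\eta_S$ and $r_0=m+\zeta^2/2$.

\subsection{The pension model}

The member pays a fraction $\xi>0$ of the salary $L$ into the fund. The salary and its variance share the shock $N_c$:
\begin{align}
\frac{dL(t)}{L(t-)}&=\mu_L\,dt+\sigma_{LS}\,dW_S(t)+\sqrt{V(t)}\,dW_L(t)+\eta_{LL}\,dN_L(t)+\eta_{Lc}\,dN_c(t),\\
dV(t)&=\kappa(\overline V-V(t))\,dt+\sigma_V\sqrt{V(t)}\,dW_V(t)+\eta_{VV}\,dN_V(t)+\eta_{Vc}\,dN_c(t).
\end{align}
Here $L(0)=L_0>0$ and $\eta_{LL},\eta_{Lc}>-1$. We take $V(0)>0$, $\kappa>0$, $2\kappa\overline V>\sigma_V^2$ and $\eta_{VV},\eta_{Vc}\ge0$, so that $\inf_{t\le T}V(t)>0$ almost surely. We also assume
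\begin{equation}\label{moment}
\E^{\PP}\Big[\sup_{t\le T}L(t)^2\Big]<\infty .
\end{equation}
For some parameters this restricts $T$, since moments can explode in Heston type models \cite{AP}.

A \emph{weight} is a predictable process $\pi$ with $\int_0^T\pi_t^2dt<\infty$ almost surely. The corresponding nominal wealth is the solution of
\begin{equation}\label{wealth}
dX(t)=X(t-)\Big[(1-\pi_t)\frac{dS_0(t)}{S_0(t)}+\pi_t\frac{dS(t)}{S(t-)}\Big]+\xi L(t)\,dt,\qquad X(0)=X_0>0,
\end{equation}
and the real wealth is $\overline X=X/\Pi$. The death time $\tau$ is independent of $\mathscr F_T$ and has constant hazard rate $\lambda\ge0$.

\section{The optimal portfolio}

The trustee minimizes
\begin{equation}\label{loss}
J=\E^{\PP}\Big[\beta_1^2(\overline X(T)-q_1)^2\one_{\{\tau>T\}}+\beta_2^2(\overline X(\tau)-q_2)^2\one_{\{\tau\le T\}}\Big],
\end{equation}
where $\beta_1,\beta_2\ne0$ and $q_1,q_2>0$. This is the loss of \cite{ZT} with $q_i=X_i^*-\alpha_i/\beta_i$. We keep the four constants of that paper:
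\begin{equation}\label{varpi}
\begin{aligned}
\varpi_1&=\mu-r_0+\zeta\sigma_\Pi\rho_{\Pi r},&\qquad \varpi_2&=\zeta\sigma_\Pi\rho_{\Pi r}+\sigma_S\sigma_{LS},\\
\varpi_3&=\zeta\sigma_\Pi\rho_{\Pi r}-\zeta^2,& \varpi_4&=\zeta^2+\sigma_S^2+\int z^2\nu(dz).
\end{aligned}
\end{equation}

We first change the num\'eraire and the measure, in the manner of Gouri\'eroux et al.\ \cite{GLP}. Put
\[
Y=X/S_0,\qquad c=\xi L/S_0,\qquad G=\Pi/S_0 .
\]
Define $\chi$ by $\E^\PP[G_t^{-2}]=e^{\chi t}$, and let $d\QQ=e^{-\chi T}G_T^{-2}d\PP$. From now on $\E$ denotes expectation under $\QQ$. The new measure gives $W_r$ the drift $2(\zeta-\sigma_\Pi\rho_{\Pi r})$, gives $W_1$ a constant drift and rescales the intensity of $N_\Pi$. It leaves the other noises, and their independence, unchanged. By It\^o's formula, Eq.(\ref{wealth}) says that $Y=Y^u$ with $u=\pi Y_-$ and $y_0=X_0$, where
\begin{align}
Y^u_t&=y_0+\int_0^tu_s\,dR_s+\int_0^tc_s\,ds,\label{Y}\\
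R_t&=bt+\sigma W_t+\int_0^t\!\!\int z\,\widetilde N(ds,dz).\label{R}
\end{align}
Here $W$ is a $\QQ$-Brownian motion, $b=\varpi_1+\varpi_3$ and $\sigma^2=\sigma_S^2+\zeta^2$. Thus $\varpi_4=\sigma^2+\int z^2\nu(dz)$. With $\ell(t)=\lambda\beta_2^2e^{(\chi-\lambda)t}$ and $\ell_*=\beta_1^2e^{(\chi-\lambda)T}$, the loss becomes
\begin{equation}\label{J}
J(u)=\E\Big[\int_0^T\ell(t)(Y^u_t-q_2G_t)^2dt+\ell_*(Y^u_T-q_1G_T)^2\Big].
\end{equation}

\begin{definition}
An \emph{amount strategy} is a predictable process $u$ with $\|u\|^2=\E\int_0^Tu_t^2dt<\infty$. These form a Hilbert space $\HH$. A weight $\pi$ is \emph{admissible} if $\pi Y_-\in\HH$. We denote by $\WW\subset\HH$ the set of amounts $\pi Y_-$ produced by admissible weights, and by $\WW_b\subset\WW$ the set produced by bounded weights. The two optimal losses are
\[
J_{\rm amt}=\inf_{u\in\HH}J(u),\qquad J_{\rm wt}=\inf_{u\in\WW}J(u).
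\]
\end{definition}

Under $\PP$, admissibility reads $\E^\PP\int_0^T(\pi_t\overline X(t))^2dt<\infty$. This is the usual condition that excludes doubling strategies.

The problem for amounts is a standard linear quadratic problem. Under $\QQ$, the processes $\int dG/G_-$ and $\int dc/c_-$ have constant drift rates, which we call $\gamma_G$ and $\gamma_c$. Put $k=b/\varpi_4$, and let $a_1,a_2,a_3$ solve
\begin{equation}\label{ode}
\left\{
\begin{aligned}
&a_1'-kb\,a_1+\ell=0,&&a_1(T)=\ell_*,\\
&a_2'+(\gamma_G-k\varpi_1)a_2+q_2\ell=0,&&a_2(T)=q_1\ell_*,\\
&a_3'+(\gamma_c-k(\varpi_1+\varpi_2))a_3+a_1=0,\quad&&a_3(T)=0.
\end{aligned}\right.
\end{equation}
The functions $a_1,a_2$ are positive on $[0,T]$, and $a_3$ is positive on $[0,T)$. Define
\begin{equation}\label{AB}
A(t)=\frac{\varpi_1\,a_2(t)}{\varpi_4\,a_1(t)},\qquad B(t)=-\frac{(\varpi_1+\varpi_2)\,a_3(t)}{\varpi_4\,a_1(t)} .
\end{equation}

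\begin{proposition}\label{prop}
The unique minimizer of $J$ on $\HH$ is given, with $Y^*=Y^{u^*}$, by
\begin{equation}\label{ustar}
u^*_t=-kY^*_{t-}+A(t)G_{t-}+B(t)c_{t-}.
\end{equation}
There is a constant $C>0$ such that, for every $u\in\HH$,
\begin{equation}\label{excess}
J(u)-J_{\rm amt}=\varpi_4\,\E\int_0^Ta_1\,(u+kY^u-AG-Bc)^2dt\ \ge\ C^{-1}\|u-u^*\|^2 .
\end{equation}
\end{proposition}

\emph{Proof.} See Appendix. $\square$

\begin{remark}
The ratio $\pi^*=u^*/Y^*_-$ is the feedback rule of \cite[Theorem 3.1]{ZT}, and we do not claim it as new. That paper uses $\eta_\Pi^2-\eta_\Pi$ for the relative jump of $1/\Pi$, whose exact value is $-\eta_\Pi/(1+\eta_\Pi)$. This affects only the deterministic coefficients of the rule.
\end{remark}

The comparison of $\WW$ with $\HH$ involves two objects. The first is the series
\begin{equation}\label{Sigma}
\Sigma(\nu)=\sum_{n\ge0}\ \sup_{j\ge n}s_j,\qquad s_n=\int_{2^{-n-1}<|z|\le2^{-n}}z^2\,\nu(dz).
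\end{equation}
Note that $\sum_ns_n$ is finite for every L\'evy measure. The second is the left local time $\Lambda^a(Z)$ of a semimartingale $Z$ at the level $a$. It is the continuous nondecreasing process in Tanaka's formula
\begin{equation}\label{tanaka}
\begin{aligned}
(Z_t-a)^-={}&(Z_0-a)^--\int_0^t\one_{\{Z_{s-}<a\}}dZ_s+\frac12\Lambda^a_t(Z)\\
&+\sum_{0<s\le t}\Big[\Delta(Z-a)^-_s+\one_{\{Z_{s-}<a\}}\Delta Z_s\Big].
\end{aligned}
\end{equation}
The next theorem uses only Eq.(\ref{Y}) and Eq.(\ref{R}), and not the rest of the model.

\begin{theorem}\label{main}
(Main result) On a filtered probability space satisfying the usual conditions, let $R$ be a L\'evy process of the form (\ref{R}) with $\sigma>0$ and $\int z^2\nu(dz)<\infty$. Let $y_0\in\mathbb R$, and let $c$ be a strictly positive adapted c\`adl\`ag process with $\E\int_0^Tc_t^2dt<\infty$.

(i) If $\Sigma(\nu)<\infty$, then $\WW_b$ and $\WW$ have the same closure in $\HH$, namely
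\[
\ZZ=\{u\in\HH:\ \Lambda^0_T(Y^u)=0\ \text{almost surely}\}.
\]
Moreover, there is $C=C(b,\sigma,\nu,T)$ such that the wealth of every weight, admissible or not, satisfies
\begin{equation}\label{uniform}
\E|Y_t|^{1/2}\le C\Big(|y_0|+\E\int_0^tc_s\,ds\Big)^{1/2},\qquad t\le T.
\end{equation}

(ii) If $\Sigma(\nu)=\infty$, then $\WW_b$ is dense in $\HH$.
\end{theorem}

\emph{Proof.} See Appendix. $\square$

\medskip
Eq.(\ref{uniform}) passes to limits in $\HH$ and fails for large constant amounts. Hence weights are dense if and only if $\Sigma(\nu)=\infty$.

\begin{remark}\label{examples}
We have $\Sigma(\nu)\le\sum_n(n+1)s_n$, so case (i) holds if $\int_{|z|<1}z^2\log(1/|z|)\,\nu(dz)<\infty$. This covers compound Poisson, variance gamma, normal inverse Gaussian and tempered stable jumps. Case (i) also holds if $s_n$ is eventually nonincreasing.

For an example of case (ii), fix $i_0\ge1$, put $z_i=2^{-2^i}$, and give the point $-z_i$ the mass $2^{-i}z_i^{-2}$ for each $i\ge i_0$. Each block $2^{i-1}<n\le2^i$ with $i\ge i_0$ contributes $1/2$ to $\Sigma(\nu)$. The total jump variance is $2^{1-i_0}$. Thus adding jumps of arbitrarily small size and variance moves any $\nu$ into case (ii).
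\end{remark}

\begin{remark}
If $\nu$ is finite, then $u\in\ZZ$ means that the wealth passes from $[0,\infty)$ to $(-\infty,0)$ only by a jump. To see this, remove the drift of $R$ between its jumps by Girsanov's theorem. If $\Lambda^0=0$, Eq.(\ref{tanaka}) makes $Y^-$ a nonnegative continuous local supermartingale between jumps, so it stays at zero once it is there. Conversely, $\Lambda^0$ grows neither while $Y<0$ nor on an interval where $Y^-=0$. For $\nu=0$ and $y_0\ge0$ we recover the constraint $Y\ge0$ of \cite{BJPZ}.
\end{remark}

We now return to the pension plan. Let $J_0=\beta_1^2q_1^2e^{-\lambda T}+\beta_2^2q_2^2(1-e^{-\lambda T})$ be the loss of a fund that is always empty.

\begin{theorem}\label{gap}
Let the assumptions of Section 2 hold.

(i) $J_{\rm wt}>J_{\rm amt}$ if and only if $\Sigma(\nu)<\infty$ and $(\varpi_1,\varpi_2)\neq(0,0)$.

(ii) Suppose that $\Sigma(\nu)<\infty$, and let $X_0,L_0\downarrow0$ with the other parameters fixed. Then
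\begin{equation}\label{small}
J_{\rm wt}\to J_0,\qquad J_{\rm amt}\to J_0-\frac{\varpi_1^2}{\varpi_4}\int_0^T\frac{a_2(t)^2}{a_1(t)}\,e^{-\chi t}\,dt .
\end{equation}
The first limit is the same if the infimum is taken over all weights, admissible or not.
\end{theorem}

\emph{Proof.} See Appendix. $\square$

\begin{remark}
The Poisson jumps of \cite{ZT} have $\Sigma(\nu)<\infty$. So, unless $\varpi_1=\varpi_2=0$, there is a gap for every $X_0$ and $L_0$. In particular $u^*\notin\WW$, so $\int_0^T(\pi_t^*)^2dt=\infty$ with positive probability and $\pi^*$ violates the integrability condition of \cite{ZT}. Adding that condition to ours does not change $J_{\rm wt}$, because the resulting class lies between $\WW_b$ and $\WW$. By part (ii), in the limit of a small fund weights deliver none of the gain from investment that the closed form predicts.
\end{remark}

\section{Conclusion}

For a fund with strictly positive contributions and a square integrable L\'evy return with a Brownian part, weights approximate all amount strategies exactly when $\Sigma(\nu)=\infty$. Otherwise the use of weights imposes a constraint that is invisible in the HJB equation away from zero: the wealth may not accumulate left local time at zero. In the model of Section 2 this constraint has a strictly positive cost unless $\varpi_1=\varpi_2=0$. Theorem \ref{main} applies equally to any other criterion that is continuous on $\HH$, such as the mean-variance criterion.

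Two questions are left open. We have not decided whether $J$ attains its infimum on $\ZZ$, and we have no formula for $J_{\rm wt}$ when there is a gap. We have also not treated returns without a Brownian part.

\bigskip
\noindent \textbf{Appendix}

\medskip
The letter $C$ denotes a constant that may change from line to line, and ``a.e.'' refers to the measure $dt\otimes d\QQ$.

\medskip
\noindent\textbf{The proof of Proposition \ref{prop}.}

Both $L$ and $c$ are products of a geometric Brownian motion in $(W_S,W_r)$ and the stochastic exponential of $\int\sqrt V\,dW_L+\eta_{LL}N_L+\eta_{Lc}N_c$. The second factor is independent of the first under $\PP$ and under $\QQ$, and has the same law under both. Hence Eq.(\ref{moment}) gives $\E\sup_tc_t^2<\infty$. Also $\sup_tG_t$ has all moments. The linear equation for $Y^*$ therefore has a unique solution, $\E\sup_t(Y^*_t)^2<\infty$, and $u^*\in\HH$.

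The predictable covariations of the martingale parts are
\[
d\langle R,R\rangle=\varpi_4\,dt,\qquad d\langle G,R\rangle=-\varpi_3G\,dt,\qquad d\langle c,R\rangle=(\varpi_2-\varpi_3)c\,dt .
\]
Put $p=a_1Y^*-a_2G+a_3c$. Eq.(\ref{ode}) and Eq.(\ref{ustar}) give
\[
dp=-\ell\,(Y^*-q_2G)\,dt+dM,\qquad d\langle M,R\rangle=-bp\,dt,\qquad p_T=\ell_*(Y_T^*-q_1G_T),
\]
where $M$ is a square integrable martingale. For $u\in\HH$ let $w=u-u^*$ and $e=Y^u-Y^*=\int w\,dR$. The product rule gives $\E[p_Te_T]=-\E\int_0^T\ell\,(Y^*-q_2G)\,e\,dt$. So the cross term in $J(u)$ vanishes, and
\[
J(u)-J(u^*)=\E\Big[\int_0^T\ell\,e^2dt+\ell_*e_T^2\Big].
\]
It\^o's formula for $a_1e^2$ gives
\[
a_1(t)\,\E e_t^2+\E\int_0^t\ell\,e^2ds=\varpi_4\,\E\int_0^ta_1(w+ke)^2ds .
\]
Since $w+ke=u+kY^u-AG-Bc$ a.e., the case $t=T$ is the equality in Eq.(\ref{excess}). The same identity shows that $\|e\|\le C\|w+ke\|$. Hence $\|w\|\le C\|w+ke\|$, which is the inequality. $\square$

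\medskip
\noindent\textbf{Preliminaries for Theorem \ref{main}.}

For $r>0$ put
\[
\psi(r)=r\int(|z|-r)^+\nu(dz),\qquad \Psi(r)=\sup_{0<s\le r}\psi(s).
\]
These functions measure how far jumps carry the wealth beyond zero. Indeed, for $y>0$ and $w\ne0$,
\begin{equation}\label{cross}
\int(y+wz)^-\nu(dz)+\int(y-wz)^-\nu(dz)=\frac{w^2}{y}\,\psi\Big(\frac{y}{|w|}\Big).
\end{equation}

\begin{lemma}\label{lemPsi}
The functions $\psi$ and $\Psi$ are continuous, are bounded by $\varpi_4/4$, and tend to $0$ at $0$. The ratio $\Psi(r)/r$ is nonincreasing. Finally, $\Sigma(\nu)<\infty$ if and only if $\int_0^1\Psi(r)\,dr/r<\infty$.
\end{lemma}

\begin{proof}
The first claims follow from $r(|z|-r)^+\le z^2/4$ and dominated convergence. Since $\psi(r)/r$ is nonincreasing, $\psi(\alpha r)\le\alpha\psi(r)$ for $\alpha\ge1$. The same inequality then holds for $\Psi$.

As $\Psi$ is monotone, the integral is finite if and only if $\sum_n\Psi(2^{-n})<\infty$. Write $s_n^*=\sup_{j\ge n}s_j$. If $r=2^{-j-2}$ and $2^{-j-1}<|z|\le2^{-j}$, then $r(|z|-r)\ge z^2/8$. Hence $\Psi(2^{-n-2})\ge s_n^*/8$. Conversely, for $2^{-l-1}<r\le2^{-l}$ with $l\ge0$,
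\[
\psi(r)\le2^{-l}\int_{|z|>2^{-l-1}}|z|\,\nu(dz)\le C2^{-l}+2\sum_{j=0}^l2^{-j}s_{l-j}.
\]
Therefore $\Psi(2^{-n})\le C2^{-n}+2\sum_{j\ge0}2^{-j}s^*_{(n-j)^+}$. The sum of the right side over $n\ge0$ is $2C+2\sum_j2^{-j}(js_0^*+\Sigma(\nu))$.
\end{proof}

We shall work with processes of the form
\begin{equation}\label{Z}
Z_t=Z_0+\int_0^tw_s\,dR_s+\int_0^tg_s\,ds,\qquad Z_0\in\mathbb R,\quad w\in\HH,\quad \E\int_0^T|g_s|\,ds<\infty .
\end{equation}
We use three standard facts, obtained by applying \cite[Chapter IV, Section 7]{Protter} to $-Z$. First, $d\Lambda^a(Z)$ is carried by $\{t:Z_{t-}=Z_t=a\}$. Second, for Borel $f\ge0$ the occupation formula holds:
\begin{equation}\label{occ}
\sigma^2\int_0^tf(Z_s)\,w_s^2\,ds=\int f(a)\,\Lambda_t^a(Z)\,da .
\end{equation}
Third, the Meyer-It\^o formula holds for convex $f$, with the right derivative $f'_+$. If $f$ is also Lipschitz, taking expectations and compensating the jumps gives
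\begin{equation}\label{ito}
\begin{aligned}
\E f(Z_t)={}&f(Z_0)+\E\int_0^t(bw+g)f'_+(Z)\,ds+\frac12\int\E\Lambda^a_t(Z)\,f''(da)\\
&+\E\int_0^t\!\!\int\big[f(Z+wz)-f(Z)-wzf'_+(Z)\big]\nu(dz)\,ds .
\end{aligned}
\end{equation}
The last two terms are nonnegative and the others are finite, so all terms are finite. Eq.(\ref{ito}) therefore extends to differences of convex Lipschitz functions.

\begin{lemma}\label{lemLT}
For $Z$ as in Eq.(\ref{Z}):

(a) for each $a$, $w=0$ a.e.\ on $\{Z=a\}$;

(b) $\sup_a\E\Lambda^a_T(Z)\le C\big(\|w\|+\E\int_0^T|g|\,dt\big)$;

(c) $\limsup_{a\uparrow0}\E\Lambda^a_T(Z)\le\E\Lambda^0_T(Z)$.
\end{lemma}

\begin{proof}
Part (a) is Eq.(\ref{occ}) with $f=\one_{\{a\}}$. For (b), use Eq.(\ref{ito}) with $f_a(y)=(y-a)^-$ and drop the jump term. As $a\uparrow0$, $f_a$ and its right derivative $-\one_{\{y<a\}}$ converge at every point to $f_0$ and its right derivative. Part (c) follows from Eq.(\ref{ito}), by Fatou's lemma for the jump term and dominated convergence for the drift term.
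\end{proof}

\begin{lemma}\label{lemW}
For every $\nu$ we have $\WW\subset\ZZ$.
\end{lemma}

\begin{proof}
Let $\pi$ be an admissible weight. There are finitely many times at which $\pi\Delta R\le-1$, and they divide $[0,T)$ into intervals $[T_j,T_{j+1})$. On such an interval
\[
Y_t=\mathscr E_t\Big(Y_{T_j}+\int_{T_j}^t\frac{c_s}{\mathscr E_s}\,ds\Big),
\]
where $\mathscr E>0$ is the stochastic exponential of $\int_{T_j}^\cdot\pi\,dR$. The bracket is strictly increasing. So $Y$ has finitely many zeros, and the continuous process $\Lambda^0(Y)$ vanishes.
\end{proof}

If $f$ is $C^2$ near $y$, we write
\[
\LL_wf(y)=bwf'(y)+\frac12\sigma^2w^2f''(y)+\int\big[f(y+wz)-f(y)-wzf'(y)\big]\nu(dz).
\]

\begin{lemma}\label{lemphi}
Let $\Sigma(\nu)<\infty$. There is an even continuous function $\phi$ with $\phi(0)=0$ and $\phi'(0+)=1$, which is $C^2$, increasing and concave on $(0,\infty)$, and there is a constant $C_0$, such that
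\begin{equation}\label{phi}
|y|^{1/2}\le C_0(1+\phi(y)),\qquad \LL_w\phi(y)\le C_0|y|^{1/2}\qquad\text{for all }y\neq0,\ w\in\mathbb R .
\end{equation}
\end{lemma}

\begin{proof}
For $y>0$ let
\[
\theta(y)=\min\Big\{\frac1{2y},\ y^{-1/2}+\frac{8\Psi(y^{1/4})}{\sigma^2y}\Big\},\qquad \phi'(y)=\exp\Big(-\int_0^y\theta(s)\,ds\Big).
\]
By Lemma \ref{lemPsi}, $\theta$ is continuous and integrable at $0$. It equals $1/(2y)$ for $y\ge1/4$. So $\phi'$ lies between two positive multiples of $\min(1,y^{-1/2})$, which gives the first inequality.

For the second, take $y>0$ and $w\neq0$. The case $y<0$ is symmetric, and the case $w=0$ is trivial. By concavity, $\phi(x)=\phi(|x|)\le\phi(y)+\phi'(y)(x-y)+2\phi'(y)x^-$ for every real $x$. With $r=y/|w|$, Eq.(\ref{cross}) then yields
\[
\LL_w\phi(y)\le\phi'(y)\Big[\Big(|bw|-\frac{\sigma^2}4\theta(y)w^2\Big)+w^2\Big(\frac{2\psi(r)}y-\frac{\sigma^2}4\theta(y)\Big)\Big].
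\]
The first term in the square bracket is at most $b^2/(\sigma^2\theta(y))\le C(y+y^{1/2})$. Choose $r_0>0$ with $\Psi(r_0)\le\sigma^2/16$. If $r\le\min(r_0,y^{1/4})$, the second term is nonpositive by the definition of $\theta$. Otherwise it is at most $2y\psi(r)/r^2\le C(y+y^{1/2})$. Finally, $\phi'(y)(y+y^{1/2})\le Cy^{1/2}$.
\end{proof}

The function $|y|-\phi(y)$ is convex and Lipschitz, and $\phi''$ has an atom of mass $2$ at the origin. Set $\LL_w\phi(0)=0$. Then Eq.(\ref{occ}), Eq.(\ref{ito}) and Lemma \ref{lemLT}(a) give
\begin{equation}\label{itophi}
\E\phi(Z_t)=\phi(Z_0)+\E\Lambda^0_t(Z)+\E\int_0^t\big[\LL_w\phi(Z)+g\,\phi'_+(Z)\big]ds .
\end{equation}

The next lemma bounds a process by its local time at one level. For continuous local martingales, bounds in terms of local times are classical, see Barlow and Yor \cite{BarlowYor}. The point here is that the bound survives the jumps, uniformly in the integrand.

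\begin{lemma}\label{lemkey}
Let $\Sigma(\nu)<\infty$. There is $C=C(b,\sigma,\nu,T)$ such that every $Z$ as in Eq.(\ref{Z}) satisfies
\[
\E|Z_t|^{1/2}\le C\Big(|Z_0|+\E\int_0^t|g_s|\,ds+\E\Lambda_t^0(Z)\Big)^{1/2},\qquad t\le T.
\]
\end{lemma}

\begin{proof}
Fix $t$ and call the bracket $\Gamma$. By Eq.(\ref{phi}) and Eq.(\ref{itophi}), for $s\le t$,
\[
\E|Z_s|^{1/2}\le C\Big(1+\Gamma+\int_0^s\E|Z_r|^{1/2}dr\Big).
\]
Gronwall's lemma gives $\E|Z_t|^{1/2}\le C(1+\Gamma)$. Apply this to $Z/\varepsilon$, whose bracket is $\Gamma/\varepsilon$. We obtain $\E|Z_t|^{1/2}\le C(\varepsilon^{1/2}+\varepsilon^{-1/2}\Gamma)$, and we take the infimum over $\varepsilon>0$.
\end{proof}

\medskip
\noindent\textbf{The proof of Theorem \ref{main}(i).}

\emph{Step 1: $\ZZ$ is closed.} Put $H(y,w)=C_0|y|^{1/2}-\LL_w\phi(y)$. Both $H$ and $1-\phi'_+$ are nonnegative, are continuous where $y\ne0$, and vanish where $y=0$. They are therefore lower semicontinuous. By Eq.(\ref{itophi}),
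\begin{align*}
\E\Lambda^0_T(Y^u)={}&\E\int_0^T\big[H(Y^u,u)+c\,(1-\phi'_+(Y^u))\big]dt\\
&+\E\Big[\phi(Y^u_T)-\phi(y_0)-\int_0^T\big(C_0|Y^u|^{1/2}+c\big)dt\Big].
\end{align*}
Let $u^n\in\ZZ$ converge to $u$ in $\HH$. Then $\E\sup_t|Y_t^{u^n}-Y_t^u|^2\to0$, so the second line converges. Along a subsequence, $(Y^{u^n},u^n)\to(Y^u,u)$ a.e. Fatou's lemma in the first line gives $\E\Lambda^0_T(Y^u)\le0$, so $u\in\ZZ$.

\emph{Step 2: $\WW_b$ is dense in $\ZZ$.} We control the difference of two wealth processes through its local time, an idea from the uniqueness theory of Le Gall \cite{LeGall}. Let $u\in\ZZ$ and $Y=Y^u$. For $\delta>0$ choose $n=n(\delta)$ with $\E\int_0^Tu^2\one_{\{|u|>n\}}dt\le\delta^2$. Let $Y^\delta$ solve the Lipschitz equation
\[
dY^\delta=u^\delta\,dR+c\,dt,\qquad u^\delta=u\,\one_{\{|u|\le n\}}\min\big(1,|Y^\delta_-|/\delta\big),\qquad Y_0^\delta=y_0 .
\]
Its weight is bounded by $n/\delta$, so $u^\delta\in\WW_b$. Put $w=u^\delta-u$ and $e=Y^\delta-Y=\int w\,dR$. Then
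\begin{equation}\label{wbound}
w^2\le u^2\one_{\{|Y^\delta|<\delta\}}+u^2\one_{\{|u|>n\}}\qquad\text{a.e.}
\end{equation}
If $\delta<e<2\delta$ and $|Y^\delta|<\delta$, then $-3\delta<Y<0$. Using Eq.(\ref{occ}) for $e$ and then for $Y$, we get
\[
\int_\delta^{2\delta}\E\Lambda^a_T(e)\,da=\sigma^2\,\E\int_0^Tw^2\one_{\{\delta<e<2\delta\}}dt\le\int_{-3\delta}^0\E\Lambda^a_T(Y)\,da+\sigma^2\delta^2 .
\]
The right side is $o(\delta)$ by Lemma \ref{lemLT}(c), because $u\in\ZZ$. Hence there are levels $a_\delta\in(\delta,2\delta)$ with $\E\Lambda_T^{a_\delta}(e)\to0$ as $\delta\downarrow0$. Lemma \ref{lemkey}, applied to $e-a_\delta$, shows that $\sup_t\E|e_t|^{1/2}\to0$. It follows that $\one_{\{|Y^\delta|<\delta\}}\to0$ in measure on $\{Y\ne0\}$. On $\{Y=0\}$ we have $u=0$ a.e. Dominated convergence in Eq.(\ref{wbound}) now gives $\|w\|\to0$.

Steps 1 and 2 and Lemma \ref{lemW} identify both closures with $\ZZ$.

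\emph{Step 3: the bound.} For an admissible weight, Eq.(\ref{uniform}) follows from Lemmas \ref{lemW} and \ref{lemkey}. A general weight becomes admissible if it is set to zero once $\int_0^t\pi^2Y^2ds$ reaches $n$. Let $n\to\infty$ and use Fatou's lemma. $\square$

\medskip
\noindent\textbf{The proof of Theorem \ref{main}(ii).}

Very near zero the fund will hold no stock and wait for contributions. At slightly larger positive wealth it will take the position that best uses the jumps to cross zero. We show that the total waiting time is then negligible.

\emph{Step 1: a test function.} For $y>0$ put
\[
\vartheta(y)=\frac{\Psi(y)}{32\varpi_4\,y},\qquad F'(y)=\exp\Big(-\int_1^y\vartheta(s)\,ds\Big).
\]
By Lemma \ref{lemPsi}, $\vartheta$ is nonincreasing, $y\vartheta(y)$ is nondecreasing and at most $1/2$, and
\begin{equation}\label{slope}
F'(0+)=\infty,\qquad \lim_{y\downarrow0}\Psi(y)/y=\infty .
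\end{equation}
The function $|F''|=\vartheta F'$ is nonincreasing. For $0<s\le y$ we have $F'(s)\le(y/s)^{1/2}F'(y)$ and $|F''(s)|\le(y/s)^{3/2}|F''(y)|$. Define $F(y)=\int_0^yF'(s)\,ds$ for $y>0$ and $F(y)=0$ for $y\le0$. Then $F$ is continuous and nondecreasing, and $0\le F(y)\le C(1+|y|)$.

We claim that for $y>0$ and every real $x$,
\begin{equation}\label{taylor}
F(x)-F(y)-F'(y)(x-y)\ge-2|F''(y)|(x-y)^2+F'(y)\,x^- .
\end{equation}
For $x\ge y$ this follows from the monotonicity of $|F''|$. For $0\le x<y$ the left side equals $-(y-x)^2\int_0^1t\,|F''(x+t(y-x))|\,dt$. Since $x+t(y-x)\ge ty$, the integral is at most $|F''(y)|\int_0^1t^{-1/2}dt=2|F''(y)|$. For $x<0$ the left side equals its value at $x=0$ plus $F'(y)x^-$, and $y^2\le(x-y)^2$. This proves Eq.(\ref{taylor}). Consequently
\begin{equation}\label{LF}
\LL_wF(y)\ge F'(y)\Big[\int(y+wz)^-\nu(dz)-\frac{\Psi(y)}{16y}w^2-|bw|\Big],\qquad y>0 .
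\end{equation}
For $y<0$ we have $\LL_wF(y)\ge0$, since $F\ge0$ and $F$ vanishes near $y$.

\emph{Step 2: the leveraged position.} For $y>0$ let $r(y)$ be the largest maximizer of $\psi$ on $(0,2y]$. It is a positive nondecreasing function of $y$. Put $h(y)=\pm2y/r(y)$, with the sign that makes $\int(2y+h(y)z)^-\nu(dz)$ larger, and the plus sign in case of a tie. The function $h$ is Borel and locally bounded on $(0,\infty)$, and $|h|\ge1$. By Eq.(\ref{cross}), for $x\in[y/2,2y]$,
\[
\int(x+h(y)z)^-\nu(dz)\ge\int(2y+h(y)z)^-\nu(dz)\ge\frac{h(y)^2\Psi(2y)}{4y}\ge\frac{h(y)^2\Psi(x)}{8x}.
\]
Let $\varepsilon\in(0,1]$ be so small that $\Psi(x)/x\ge16|b|$ on $(0,2\varepsilon]$. Then Eq.(\ref{LF}) gives
\begin{equation}\label{sub}
\LL_{h(y)}F(x)\ge0\qquad\text{for }0<y<\varepsilon,\quad x\in[y/2,2y].
\end{equation}

\emph{Step 3: the strategy.} It suffices to approximate a bounded $u\in\HH$, say $|u|\le K$. Let $0<\delta<\varepsilon/2$. We build $v$ and $Y=Y^v$ on successive stages $(T_j,T_{j+1}]$, starting from $T_0=0$ and stopping at time $T$. The type of a stage depends on $y=Y_{T_j}$.
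\begin{itemize}
\item \emph{Idle stage.} If $|y|\le\delta$, hold $v=0$ until $Y$ reaches $2\delta$.
\item \emph{Leveraged stage.} If $\delta<y<\varepsilon$, hold $v=h(y)$ until $Y$ leaves $(y/2,2y)$.
\item \emph{Normal stage.} Otherwise hold $v=u$ until $Y$ enters $[-\delta/2,\varepsilon/2]$.
\end{itemize}
The process $v$, extended by zero after $\sup_jT_j$, is predictable and bounded. Each completed stage moves the c\`adl\`ag process $Y$ by at least $\delta/2$, so finitely many stages cover $[0,T]$ almost surely. Whenever $v\ne0$ we have $|Y_-|\ge\delta/2$. Hence $v\in\WW_b$.

Let $\one_{\rm idle}$ and $\one_{\rm lev}$ be the indicators of the first two types of stage. During a leveraged stage $0<Y_-\le2\varepsilon$. Eq.(\ref{occ}) and Lemma \ref{lemLT}(b) give $\|v\one_{\rm lev}\|^2\le C\varepsilon(1+\|v\|)$. Since $\|v\|^2\le K^2T+\|v\one_{\rm lev}\|^2$ and $\|v\|<\infty$, we obtain
\begin{equation}\label{vbound}
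\|v\|\le C,\qquad \|v\one_{\rm lev}\|^2\le C\varepsilon,
\end{equation}
with $C$ independent of $\delta$ and $\varepsilon$.

\emph{Step 4: the idle time.} On a stage that is not idle, $F(Y)-\int\LL_vF(Y)\,dt$ is a martingale. To justify this, write $F=F_1+F_2$, where $F_1$ is $C^2$ with bounded first and second derivatives, and $F_2$ is bounded and supported in $(-\delta/4,\delta/4)$. It\^o's formula applies to $F_1$. The process $F_2(Y)$ can move only by a jump that ends the stage, and its compensator is $\int\LL_vF_2(Y)\,dt$.

By Eq.(\ref{sub}), $\LL_vF(Y_-)\ge0$ on leveraged stages. On normal stages either $Y_-<0$ or $Y_-\ge\varepsilon/2$. So Step 1 gives $\LL_vF(Y_-)\ge-C_\varepsilon$ there, with $C_\varepsilon$ independent of $\delta$. On an idle stage $F(Y)$ does not decrease, and a completed idle stage raises it by at least $F(2\delta)-F(\delta)\ge\delta F'(2\delta)$. Let $\mathscr N$ be the number of completed idle stages. We add the expected increments over the first $j$ stages and let $j\to\infty$, using the integrability of $\sup_tF(Y_t)$. With Eq.(\ref{vbound}) this gives
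\[
\delta F'(2\delta)\,\E\mathscr N\le\E F(Y_T)+C_\varepsilon T\le C'_\varepsilon .
\]
The contributions paid during one idle stage total at most $3\delta$. By Eq.(\ref{slope}),
\[
\E\int_0^Tc\,\one_{\rm idle}\,dt\le3\delta(\E\mathscr N+1)\le\frac{3C'_\varepsilon}{F'(2\delta)}+3\delta\longrightarrow0\qquad(\delta\downarrow0).
\]
For each $\alpha>0$ we have $\one_{\rm idle}\le\one_{\{c<\alpha\}}+\alpha^{-1}c\,\one_{\rm idle}$. Since $c>0$, it follows that $\E\int_0^T\one_{\rm idle}\,dt\to0$.

Finally, $|v|\ge1$ on leveraged stages, so
\[
\|v-u\|^2\le K^2\,\E\int_0^T\one_{\rm idle}\,dt+(1+K)^2\|v\one_{\rm lev}\|^2 .
\]
Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$. By Eq.(\ref{vbound}) the right side tends to zero. $\square$

\medskip
\noindent\textbf{The proof of Theorem \ref{gap}(i).}

The functional $J$ is continuous on $\HH$. By Eq.(\ref{excess}), $J_{\rm wt}=J_{\rm amt}$ if and only if $u^*$ lies in the closure of $\WW$. This holds when $\Sigma(\nu)=\infty$, by Theorem \ref{main}(ii). It also holds when $\varpi_1=\varpi_2=0$, for then $A=B=0$ and $u^*$ comes from the constant weight $-k$.

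Now let $\Sigma(\nu)<\infty$ and $(\varpi_1,\varpi_2)\ne(0,0)$. By Eq.(\ref{AB}), $A(0)\ne0$ or $B(0)\ne0$. By Theorem \ref{main}(i), it is enough to derive a contradiction from the assumption $\Lambda^0_T(Y^*)=0$. This assumption is invariant under equivalent changes of measure, and we use such changes to reduce to zero initial wealth.

Let $f_n(t)=n^{\min(nt,1)}$. Among the processes $R,G,c,V$, the noise $W_1$ enters only $G$ and the noise $W_2$ enters only $c$. Define $\QQ_n\sim\QQ$ by Girsanov's theorem as follows.
\begin{itemize}
\item If $A(0)\neq0$, add the drift $(\log f_n)'/(\sigma_\Pi\sqrt{1-\rho_{\Pi r}^2})$ to $W_1$, and put $(f_n^G,f_n^c)=(f_n,1)/n$.
\item If $A(0)=0$, add the drift $(\log f_n)'/\sqrt{(1-\rho_{LV}^2)V}$ to $W_2$, and put $(f_n^G,f_n^c)=(1,f_n)/n$. The density has mean one, as is seen by conditioning on $V$, which is independent of $W_2$ and satisfies $\int_0^Tdt/V(t)<\infty$.
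\end{itemize}
Under $\QQ_n$, the process $R$ is a L\'evy process with the same characteristics. The triple $(R,G/n,c/n)$ has under $\QQ_n$ the law that $(R,f_n^GG,f_n^cc)$ has under $\QQ$. Hence $Y^*/n$ has under $\QQ_n$ the $\QQ$-law of the solution of
\[
dY^n=U^n\,dR+f_n^c\,c\,dt,\qquad U^n=-kY^n_-+f_n^GAG_-+f_n^cBc_-,\qquad Y_0^n=X_0/n,
\]
and $u^*$ is square integrable under $\QQ_n$. Lemma \ref{lemkey}, applied to $Y^*/n$ under $\QQ_n$, gives
\begin{equation}\label{Yn}
\E|Y^n_t|^{1/2}\le C\Big(\frac{X_0}{n}+\E\int_0^tc_s\,ds\Big)^{1/2},
\end{equation}
with $C$ independent of $n$.

The functions $f_n^G,f_n^c$ take values in $(0,1]$. On $(0,T]$ they converge to constants $(f^G,f^c)$, equal to $(1,0)$ in the first case and $(0,1)$ in the second. By Gronwall's lemma and dominated convergence, $\E\sup_t|Y^n_t-Y^\infty_t|^2\to0$. Here $(Y^\infty,U^\infty)$ solves the same equation with $(f^G,f^c)$ and $Y^\infty_0=0$. Eq.(\ref{Yn}) then implies
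\begin{equation}\label{contra}
\E|Y^\infty_t|^{1/2}\le Ct^{1/2}.
\end{equation}
As $t\downarrow0$, $U_t^\infty$ converges in $L^2$ to a constant $U_0\ne0$, namely $A(0)$ in the first case and $B(0)\xi L_0$ in the second. Therefore $(Y_t^\infty-U_0R_t)/\sqrt t\to0$ in $L^2$. Since $R_t/\sqrt t$ converges in law to $N(0,\sigma^2)$, we get $\liminf_{t\downarrow0}t^{-1/4}\,\E|Y^\infty_t|^{1/2}>0$. This contradicts Eq.(\ref{contra}). $\square$

\medskip
\noindent\textbf{The proof of Theorem \ref{gap}(ii).}

The quantity $\Gamma=X_0+\E\int_0^Tc\,dt$ tends to zero. For real $y$ and $x>0$,
\[
(y-x)^2\ge x^2-2x\min(|y|,x)\ge x^2-2x^{7/4}|y|^{1/4}.
\]
Use this in Eq.(\ref{J}) with $x=q_iG_t$. Since $\E G_t^2=e^{-\chi t}$ and $\sup_t\E G_t^{7/2}<\infty$, the Cauchy-Schwarz inequality and Eq.(\ref{uniform}) show that every weight has loss at least $J_0-C\Gamma^{1/4}$. The zero weight has loss $J(0)\to J_0$. This proves the first limit, for admissible weights and for all weights. Eq.(\ref{excess}) with $u=0$ gives
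\[
J(0)-J_{\rm amt}\longrightarrow\varpi_4\int_0^Ta_1(t)A(t)^2\,\E G_t^2\,dt=\frac{\varpi_1^2}{\varpi_4}\int_0^T\frac{a_2(t)^2}{a_1(t)}\,e^{-\chi t}\,dt,
\]
which is the second limit. $\square$

\end{sloppypar}

\end{document}
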